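# Prediction Risk Determines the Efficiency Bound for a Doubly Robust Functional under Proportional Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the smallest asymptotic variance with which the Expected Conditional Covariance (ECC) can be estimated in Gaussian linear models with $p/n\to c\in(0,\infty)$, under an arbitrary structural assumption on the nuisance functions. The answer is an exact equivalence between inference and prediction. Any nuisance learner with prediction error matrix $R$ can be converted into an ECC estimator whose mean squared error is asymptotically at most $\bar V(R)/n$, where $\bar V$ is an explicit increasing function that does not depend on the learner. Conversely, any ECC estimator that does better, locally uniformly, can be converted into a better learner. Hence, for every bounded class of regression coefficients, the efficiency bound equals the minimax prediction risk under the loss $\bar V$. For a single response the bound is $2\{\sigma^4+c(\sigma^2+r)^2-r^2\}$, where $r$ is the usual minimax squared error over the class. No convexity, symmetry or product structure is assumed, and phase transitions are allowed.

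## 1 Introduction

Double Machine Learning (DML) separates inference into two tasks: predict well, then remove the bias that prediction leaves behind [2]. If the prediction error vanishes quickly, the result is semiparametrically efficient. If the dimension is proportional to the sample size, the prediction error usually does not vanish at all. Celentano and Wainwright [3] call this the inconsistency regime.

McGrath, Mukherjee, Mukherjee and Wang [1] study this regime for the ECC, a basic functional in causal inference and conditional independence testing [4, 5]. They debias six estimators built from ridge regression and sample splitting, and find that the penalty that predicts best need not minimize the variance. They point out that an efficiency theory is missing, and they leave open both the smallest achievable variance and the role of other learners, such as the Lasso. Their findings raise a general question. *When nuisance functions cannot be learned consistently, how does the best possible inference depend on the best possible prediction?*

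Earlier work mostly concerns particular estimators or rates. Root-$n$ estimators come from moments [6, 7], from a Gaussian random-effects likelihood [8], and from corrected residuals of convex regressions [9, 10, 11]. Closest to our question, Tan, Romon and Bellec [11] bound the error of their noise covariance estimator by $O_p(n^{-1/2})$ times the prediction risk of a multi-task elastic net. That bound has no sharp constant and no converse. Rates are known for sparse classes [12], for black-box learners [13, 14], and for other functionals in proportional dimension [15, 16]. Lee and Deb [17] obtain an information bound for the parameters of a product prior when $p\ll n^{2/3}$.

### 1.1 Our Contributions

We answer the question with exact constants, for Gaussian errors and Gaussian covariates of known covariance.

- We give an explicit bias correction for the Bayes learner of an arbitrary prior. It needs no sample splitting and is asymptotically normal, with a variance that depends on the prior only through the prediction error (Theorem 1).
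- Every learner yields an ECC estimator with the corresponding variance, simultaneously at all coefficient values (Theorem 2). The learner need not be convex, stable or continuous.
- Every ECC estimator yields a learner with the corresponding prediction risk (Theorem 3).
- The efficiency bound over any nuisance class is therefore a minimax prediction risk (Corollaries 1 and 2). For dense coefficients it has a closed form for every $c$, determined by prediction-optimal ridge regression (Corollary 3).

The proofs borrow posterior replicas and averaging over the noise level from the theory of Bayes-optimal inference [19, 20, 21]. They also use the Malliavin–Stein method [22] and the van Trees inequality [23]. The main new ingredient is a vector field on the sample space that nearly preserves the posterior of any prior, and whose divergence is the efficient influence statistic.

## 2 Problem Setup

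We observe $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times k}$, with $k$ fixed, $p/n\to c\in(0,\infty)$, and
$$Y=XB+E .$$
The entries of $X$ are i.i.d. $\mathcal N(0,1)$. The rows of $E$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $X$. Both $B$ and $\Sigma$ are unknown, and $B$ lies in $\mathbb B=\{\|B\|\le K\}$, where $\|\cdot\|$ is the Frobenius norm. The target is
$$\theta=\operatorname{tr}(L\Sigma)$$
for a fixed symmetric $L\ne0$.

The ECC is the case $k=2$, $\theta=\Sigma_{12}$, in which the columns of $Y$ hold the treatment and the outcome. This is the Gaussian model of [1], with the two error variances also unknown. The case $k=1$, $L=1$ is the residual variance.

### 2.1 Learners and Their Prediction Loss

A *learner* is any possibly randomized estimator $\hat B$ of $B$. Its *error matrix* is
$$\hat R=(\hat B-B)^\top(\hat B-B),$$
so its residuals at a new observation have covariance $\Sigma+\hat R$. Put $\Gamma(M)=2\operatorname{tr}(LMLM)$, which for the ECC is $M_{11}M_{22}+M_{12}^2$. The classical efficiency bound is $\Gamma(\Sigma)$. Define
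$$V_\Sigma(R)=\Gamma(\Sigma)+c\,\Gamma(\Sigma+R)-\Gamma(R),\qquad \bar V_\Sigma(R)=\max_{0\preceq R'\preceq R}V_\Sigma(R').\tag{1}$$
The function $\bar V_\Sigma$ is continuous, nondecreasing in the positive semidefinite order, and at least $(1+c)\Gamma(\Sigma)>0$.

The derivative of $V_\Sigma$ in a direction $D$ is $4\operatorname{tr}\{L(c\Sigma-(1-c)R)LD\}$. Therefore
$$\bar V_\Sigma(R)=V_\Sigma(R)\quad\text{whenever }(1-c)R\preceq c\Sigma.\tag{2}$$
This always holds if $c\ge1$. If $c<1$, it holds whenever $R$ is at most the limiting error of least squares.

### 2.2 Local Neighborhoods

An efficiency bound must hold over neighborhoods in order to exclude superefficiency. Fix $\Sigma_0\succ0$, and for $0<\delta<1/4$ let
$$\mathcal N_\delta=\{\Sigma:(1-\delta)\Sigma_0\preceq\Sigma\preceq(1+\delta)\Sigma_0\},$$
$$\mathcal Z_\delta=\{Z\in[0,\delta/\sqrt n]^{p\times k}: Z\text{ has at most }\delta p\text{ nonzero rows}\}.$$
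Adding $Z\in\mathcal Z_\delta$ changes a small fraction of the coefficients by a small amount. We measure a learner by
$$\mathcal R_\delta(\hat B,B)=\mathbb E_{B,(1+\delta)\Sigma_0}\,\bar V_{\Sigma_0}(\hat R).$$
Constants $C$ depend only on $(k,c,K,L,\Sigma_0)$.

## 3 Main Results

### 3.1 Bias Correction

Take a working prior $\Pi$ on $\mathbb B$ and a working covariance $\Sigma$. Let $\langle\cdot\rangle$ denote the posterior mean under this pair. Inside the brackets, $E=Y-XB$ is a function of $B$. Put $\Omega=XX^\top/n$ and
$$U=\Sigma^{-1}(E^\top E-n\Sigma)\Sigma^{-1},\qquad W=\Sigma^{-1}\{E^\top\Omega E-(\operatorname{tr}\Omega)\Sigma\}\Sigma^{-1}.$$
Then $\langle U\rangle/2$ is the score for $\Sigma$. Likewise, $\langle W\rangle/2$ is the score for adding a small dense Gaussian component to $B$. It turns out that this is the only nuisance direction that needs correcting, whatever the prior. Define
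$$R=\big\langle(B-\langle B\rangle)^\top(B-\langle B\rangle)\big\rangle,\qquad T=\Sigma+R,$$
$$M=TLT,\qquad N=TL\Sigma+\Sigma LT+(c-1)M.\tag{3}$$
Expanding (1) gives $2\operatorname{tr}(LN)=V_\Sigma(R)$. Our estimator is
$$\hat\theta_{\Pi,\Sigma}=\operatorname{tr}(L\Sigma)+\frac Sn,\qquad S=\operatorname{tr}(N\langle U\rangle)-\operatorname{tr}(M\langle W\rangle).\tag{4}$$

We need one condition. Let $E_1,E_2$ be the residual matrices of two independent posterior draws. Under the working model, set
$$\kappa(\Pi,\Sigma)=\frac1n\,\mathbb E\big\|\Sigma^{-1/2}\big(E_1^\top E_2-\langle E\rangle^\top\langle E\rangle\big)\Sigma^{-1/2}\big\|^2 .$$
A sequence of pairs $(\Pi,\Sigma)$ is *regular* if $\kappa$ stays bounded and $\Sigma$ stays in a compact set of positive definite matrices. This does not restrict the prior. By Lemma 1, any pair becomes regular after a suitable, arbitrarily small increase of the noise level.

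**Theorem 1.** *Let $(\Pi,\Sigma)$ be regular, and put $R_0(B)=\mathbb E_{B,\Sigma}R$. Let $(B,H)$ have any joint law under which $B\sim\Pi$ and $H$ is a uniformly bounded symmetric matrix. Generate the data with coefficients $B$ and error covariance $\Sigma+H/\sqrt n$, and let $\theta$ be the corresponding target. Then*
$$n\,\mathbb E(\hat\theta_{\Pi,\Sigma}-\theta)^2=\mathbb E\,V_\Sigma(R_0(B))+o(1),\qquad \frac{\sqrt n(\hat\theta_{\Pi,\Sigma}-\theta)}{\bar V_\Sigma(R)^{1/2}}\Longrightarrow\mathcal N(0,1).$$

### 3.2 From Prediction to Inference and Back

The next two theorems are our main results. They concern fixed coefficients and involve no prior.

**Theorem 2.** *For every $\delta$ and every sequence of learners $\hat B$, there are estimators $\hat\theta$ such that, uniformly over $B\in\mathbb B$,*
$$\sup_{\Sigma\in\mathcal N_\delta}n\,\mathbb E_{B,\Sigma}(\hat\theta-\theta)^2\le\mathcal R_{3\delta}(\hat B,B)+C\delta+o(1).$$

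**Theorem 3.** *For every $\delta$ and every sequence of estimators $\hat\theta$, there are learners $\hat B$ such that, uniformly over $B\in\mathbb B$,*
$$\mathcal R_\delta(\hat B,B)\le\sup_{Z\in\mathcal Z_\delta,\ \Sigma\in\mathcal N_{2\delta}}n\,\mathbb E_{B+Z,\Sigma}(\hat\theta-\theta)^2+C\delta+o(1).$$

Both statements compare entire risk functions. For example, a learner that adapts to unknown sparsity yields an ECC estimator that adapts in the same way.

### 3.3 Limiting Minimax Variance

For arbitrary nonempty sets $\Theta_n\subseteq\mathbb B$, define the *efficiency bound*
$$\mathcal E=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{B\in\Theta_n+\mathcal Z_\delta,\ \Sigma\in\mathcal N_\delta}n\,\mathbb E_{B,\Sigma}(\hat\theta-\theta)^2 .$$

**Corollary 1.** *For every sequence of classes $\Theta_n$,*
$$\mathcal E=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \inf_{\hat B}\ \sup_{B\in\Theta_n+\mathcal Z_\delta}\mathcal R_\delta(\hat B,B).$$

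Some enlargement of the class is necessary. If $B$ is known exactly, the sample covariance of the errors attains $\Gamma(\Sigma_0)<\bar V_{\Sigma_0}(0)$.

For one response, the right side reduces to ordinary squared error over the original class.

**Corollary 2.** *Let $k=1$, $L=1$, $\Sigma_0=\sigma^2$, and*
$$r=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \inf_{\hat B}\sup_{B\in\Theta_n}\mathbb E_{B,(1+\delta)\sigma^2}\|\hat B-B\|^2 .$$
*Then $\mathcal E=2\{\sigma^4+c(\sigma^2+r)^2-r^2\}$.*

## 4 Examples

**Dense coefficients.** Let $\Theta_n=\{B:B^\top B\preceq G\}$ with $G\succ0$. Choose $J$ with $J^\top\Sigma_0J=I$ and $J^\top GJ=\operatorname{diag}(g_l)$. Let $r_l$ be the positive root of
$$\frac1{r_l}=\frac1{g_l}+\frac1{c(1+r_l)},\tag{5}$$
and put $R_G=J^{-\top}\operatorname{diag}(r_l)J^{-1}$.

**Corollary 3.** *For this class and every $c\in(0,\infty)$, $\mathcal E=V_{\Sigma_0}(R_G)$.*

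For the ECC with $\Sigma_0=I$ and diagonal $G$, the bound is $1+c(1+r_1)(1+r_2)-r_1r_2$. The matrix $R_G$ is the worst-case error of ridge regression applied to the columns of $YJ$ with penalties $c/g_l$. These are the prediction-optimal penalties derived in [1]. The mismatch found there is thus a property of the six estimators considered, and it disappears at the efficiency bound.

**Sparse coefficients.** Let $\Theta_n$ contain the matrices in $\mathbb B$ with at most $\epsilon p$ nonzero rows. Adding $\mathcal Z_\delta$ only increases $\epsilon$ and $K$ slightly. Theorems 2 and 3 therefore equate the two minimax risks over exactly sparse classes, up to right limits in $(\epsilon,K)$ and the noise level.

**Binary coefficients.** Let $k=1$ and $\Theta_n=\{\pm a/\sqrt p\}^p$. By sign symmetry, the Bayes rule for the uniform prior has constant risk and is minimax. So $r$ is the right limit, in $\sigma^2$, of the error given by Tanaka's replica formula [18], for which see [19, 20, 21]. For large $c$ this error jumps at a critical noise level. By Corollary 2, the efficiency bound jumps there too.

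## 5 Conclusion

In this model, structural knowledge about the nuisance functions improves inference on the ECC exactly as far as it improves prediction, with the exchange rate given by (1). The DML separation of prediction from debiasing thus extends to the inconsistency regime.

The conversions in Theorems 2 and 3 pass through a minimax theorem, and we do not claim that they run in polynomial time. The results are local in $\Sigma$, and they use Gaussianity and a known covariate covariance. Computable conversions, sub-Gaussian designs and other doubly robust functionals remain open.

# Appendix

**Standard facts.** In (F1)–(F3), $z$ is a standard Gaussian vector of any dimension.

- **(F1)** [24] For a smooth vector field $f$, $\mathbb E(z\cdot f-\operatorname{div}f)^2\le\mathbb E\|f\|^2+\mathbb E\|\nabla f\|^2$.
- **(F2)** [25] For a smooth function $f$, $\mathbb E|f-\mathbb Ef|\le\sqrt{\pi/2}\,\mathbb E\|\nabla f\|$.
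- **(F3)** [26] Let $\mu$ be a bounded random vector independent of $z$, and let $\mathcal K_\gamma=\operatorname{Cov}(\mu\mid\mu+\sqrt\gamma z)$. Then $\frac d{d\gamma}\mathbb E\operatorname{tr}\mathcal K_\gamma=\mathbb E\|\mathcal K_\gamma/\gamma\|^2$.
- **(F4)** [27] For a convex set $\mathcal F$ of continuous functions on a compact metric space, $\inf_{f\in\mathcal F}\max f=\max_\Lambda\inf_{f\in\mathcal F}\int f\,d\Lambda$, where $\Lambda$ ranges over probability measures.

In our model, the risk functions of randomized rules with a bounded continuous loss form a set as in (F4).

**Replicas.** Fix a working pair $(\Pi,\Sigma)$. Replacing $(Y,B,L)$ by $(Y\Sigma^{-1/2},B\Sigma^{-1/2},\Sigma^{1/2}L\Sigma^{1/2})$ preserves $\theta$, $S$, $\kappa$ and the values of $V$ and $\bar V$. In Appendices A and E we therefore take $\Sigma=I$.

Let $B_0\sim\Pi$ generate the data, and let $B_1,B_2,\dots$ be independent posterior draws. Given the data, $B_0,B_1,\dots$ are i.i.d. Brackets average over $B_1,B_2,\dots$, with $B_0$ and the data fixed. Write
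$$E_a=Y-XB_a,\qquad \ell_a=-\tfrac12\|E_a\|^2,\qquad \tilde B_a=B_a-\langle B\rangle,$$
$$\Psi=\langle E\rangle,\qquad Q_{ab}=E_a^\top E_b/n,\qquad P=\langle Q_{12}\rangle=\Psi^\top\Psi/n .$$

**Orders.** We write $\xi=O_*(a_n)$ if every moment of $\|\xi\|/a_n$ is bounded, and $\xi=o_*(a_n)$ if every moment tends to zero. We write $\xi=\tilde o(a_n)$ if all moments of order less than two tend to zero. Brackets preserve these orders. An $O_*(1)$ variable that tends to zero in probability is $o_*(1)$.

Each $(X,E_a)$ is standard Gaussian. Hence $U_a$, $W_a$, $\|E_a\|$ and $\|X\|_{\rm op}$ are $O_*(\sqrt n)$, and $\operatorname{tr}\Omega=p+O_*(1)$. Regularity says that $\mathbb E\|Q_{ab}-P\|^2=O(1/n)$ for $a\ne b$. With Hölder's inequality, it gives
$$Q_{aa}=I+o_*(1),\qquad Q_{ab}=P+o_*(1),\qquad n(Q_{ab}-P)\,o_*(1)=\tilde o(\sqrt n).\tag{6}$$
Statements proved for all regular sequences hold uniformly over pairs with $\kappa$ below a fixed constant and $\Sigma$ in a fixed compact set. Lemmas 1 and 2 are proved in Appendix E, independently of the theorems.

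## A Proof of Theorem 1

First take $H=0$. Put $R_0=R_0(B_0)$ and $P_0=(I+R_0)^{-1}$. Lemma 2 gives $R=R_0+o_*(1)$ and $P=P_0+o_*(1)$.

In this proof, define $M$ and $N$ by (3) with $R_0$ in place of $R$. They then depend only on $B_0$, and $P_0MP_0=L$. Set
$$s_a=\operatorname{tr}(NU_a)-\operatorname{tr}(MW_a),\qquad S_0=\langle s_1\rangle .$$
Then $S=S_0+o_*(\sqrt n)$.

**Step 1: the vector field.** Fix $B_0$ and use the standard Gaussian coordinates $\omega=(X,E_0)$. In these coordinates $E_a=E_0+X\Delta_a$, where $\Delta_a=B_0-B_a$. Define
$$f_1=\big(-E_1ME_1^\top X/n,\ \ E_1MP_0\big),\qquad F=\langle f_1\rangle,\qquad \mathcal A=\omega\cdot F-\operatorname{div}F .$$
Let $d$ denote the derivative along $f_1$, with the replicas fixed. Since $X\Delta_a=E_a-E_0$,
$$dE_a=E_1M(P_0+Q_{10}-Q_{1a}),\qquad d\ell_a=-n\operatorname{tr}\{Q_{a1}M(P_0+Q_{10}-Q_{1a})\}.\tag{7}$$

**Step 2: its divergence.** We have
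$$\omega\cdot f_1=-\operatorname{tr}(ME_1^\top\Omega E_1)+n\operatorname{tr}(Q_{01}MP_0),$$
$$\operatorname{div}f_1=n\operatorname{tr}(MP_0)-p\operatorname{tr}(MQ_{11})-(n+1)\operatorname{tr}\{M(Q_{11}-Q_{10})\}.$$
The first term of the divergence comes from the $E_0$ coordinates. The terms with coefficients $p$, $n$ and $1$ come from differentiating, with respect to $X$, the factors $X$, $E_1$ and $E_1^\top$ of $E_1ME_1^\top X$.

Differentiating the posterior weights gives $\operatorname{div}F=\langle\operatorname{div}f_1+d\ell_1-d\ell_2\rangle$. Insert (7) and use $n(Q_{11}-I)=U_1$. This yields the exact identity
$$\begin{aligned}\mathcal A=\Big\langle&-\operatorname{tr}(ME_1^\top\Omega E_1)+p\operatorname{tr}(MQ_{11})+\operatorname{tr}\{U_1M(P_0+Q_{10}-Q_{11})\}\\&+n\operatorname{tr}\{(Q_{01}-Q_{21})M(P_0-Q_{12})\}+\operatorname{tr}\{M(Q_{11}-Q_{10})\}\Big\rangle.\end{aligned}$$
The first two terms sum to $-\operatorname{tr}(MW_1)+c\operatorname{tr}(MU_1)+o_*(\sqrt n)$. The third is $\operatorname{tr}\{U_1M(2P_0-I)\}+o_*(\sqrt n)$. The fourth is $\tilde o(\sqrt n)$ by (6), and the fifth is $O_*(1)$. Since $N=MP_0+P_0M+(c-1)M$,
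$$\mathcal A=S_0+\tilde o(\sqrt n).\tag{8}$$

**Step 3: the derivative of $S_0$.** We have
$$F\cdot\nabla S_0=\langle ds_2\rangle+\langle(s_2-S_0)\,d\ell_2\rangle .$$
Put $b=Q_{12}-P$. By (7),
$$d\ell_2=-n\operatorname{tr}\{PM(P_0+Q_{10}-P)\}-n\operatorname{tr}\{b^\top M(P_0-P+Q_{10}-Q_{12})\}.$$
The first term does not involve $B_2$, and the second is $\tilde o(\sqrt n)$. In this sense the field nearly preserves the posterior. It follows that $\langle(s_2-S_0)\,d\ell_2\rangle=\tilde o(n)$.

Next, (6) and (7) give
$$dU_2=2nP_0MP_0+o_*(n)=2nL+o_*(n),$$
$$d(X^\top E_2)=X^\top E_1M(P_0+Q_{10}-2Q_{12})=o_*(n).$$
Also $d\operatorname{tr}\Omega=-2\operatorname{tr}(ME_1^\top\Omega E_1)/n=O_*(1)$. Because $E_2^\top\Omega E_2=(X^\top E_2)^\top(X^\top E_2)/n$, we get $dW_2=o_*(n)$. Therefore
$$F\cdot\nabla S_0=2n\operatorname{tr}(NL)+\tilde o(n)=nV_I(R_0)+\tilde o(n).\tag{9}$$

**Step 4: integration by parts.** Now let the rows of $E_0$ have covariance $\Sigma'=I+H/\sqrt n$, keeping the same working posterior. The likelihood ratio to the working law is $O_*(1)$, so all the orders above persist.

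Integration by parts under the new law replaces $\mathcal A$ by
$$\mathcal A'=\mathcal A+n\big\langle\operatorname{tr}\{(\Sigma'^{-1}-I)Q_{01}MP_0\}\big\rangle=S_0-\sqrt n\operatorname{tr}(HL)+\tilde o(\sqrt n),$$
where we used (8). Put $\xi=S_0/\sqrt n-\operatorname{tr}(HL)$, so that $\sqrt n(\hat\theta_{\Pi,\Sigma}-\theta)=\xi+o_*(1)$.

Let $\varphi$ be smooth, possibly depending on $B_0$, with $\varphi(0)$ and $\varphi'$ uniformly bounded. For fixed $n$, the functions $F$ and $S_0$ and their derivatives grow polynomially in $\omega$. Conditionally on $(B_0,H)$ we may therefore integrate by parts:
$$\mathbb E[\mathcal A'\varphi(\xi)]=\mathbb E[\varphi'(\xi)F\cdot\nabla S_0]/\sqrt n .$$
By (9),
$$\mathbb E[\xi\varphi(\xi)]=\mathbb E[V_I(R_0)\varphi'(\xi)]+o(1).$$
Taking $\varphi(x)=x$ proves the first assertion.

For the second, let $v=\bar V_I(R_0)$. It is bounded away from zero, and by Lemma 2 it is within $o_*(1)$ of both $V_I(R_0)$ and $\bar V_I(R)$. Take $\varphi(x)=v^{-1/2}g(v^{-1/2}x)$, with $g$ and $g'$ bounded and continuous. Every weak limit $\eta$ of $\xi/\sqrt v$ then satisfies $\mathbb E[\eta g(\eta)]=\mathbb Eg'(\eta)$, so $\eta$ is standard normal. ∎

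## B Proof of Theorem 2

Put
$$w(B)=\mathbb E_{B,(1+3\delta)\Sigma_0}\min\{\bar V_{\Sigma_0}(\hat R),\bar V_{\Sigma_0}(K^2I)\}.$$
This function is continuous and at most $\mathcal R_{3\delta}(\hat B,B)$. Estimators may be clipped to the range of $\theta$. By (F4), it suffices to show the following: for any sequence of priors $\Lambda$ on $\mathbb B\times\mathcal N_\delta$, the Bayes value of $n\mathbb E(\hat\theta-\theta)^2$ is at most $\int w\,d\Lambda+C\delta+o(1)$.

**Step 1: localization.** With $X_i,Y_i$ denoting the observations as column vectors, use the moment estimator (cf. [4, 6])
$$\tilde\Sigma=\frac1n\sum_iY_iY_i^\top-\frac1{n(n-1)}\sum_{i\ne j}(X_i^\top X_j)Y_iY_j^\top,\qquad\tilde\theta=\operatorname{tr}(L\tilde\Sigma).$$
It is unbiased, and its entries have variance $O(1/n+p/n^2)$. It is a Gaussian polynomial of degree four, so hypercontractivity gives $\mathbb E\|\tilde\Sigma-\Sigma\|^4\le C/n^2$.

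Fix a large $h$ and partition the symmetric matrices into cubes of side $h^2/\sqrt n$. By averaging over translations, we can choose the grid so that $\Sigma$ is within $h/\sqrt n$ of a boundary with $\Lambda$-probability at most $C/h$. Then $\Sigma$ and $\tilde\Sigma$ lie in different cubes with probability at most $C/h$.

**Step 2: one cube.** For each cube $j$ of positive mass, choose a point $\Sigma_j\in\mathcal N_\delta$ in it. Let $\Pi_j$ be the law of $B$ given that $\Sigma$ lies in this cube. Lemma 1 supplies $\gamma_j\in[1,1+\delta]$ with $\kappa(\Pi_j,\gamma_j\Sigma_j)\le C/\delta$.

Add independent $\mathcal N(0,(\gamma_j-1)\Sigma_j)$ noise to the rows of $Y$, and compute from the new data
$$\hat\theta_j=\hat\theta_{\Pi_j,\gamma_j\Sigma_j}-(\gamma_j-1)\operatorname{tr}(L\Sigma_j).$$
Given the cube, the new error covariance is $\gamma_j\Sigma_j+H/\sqrt n$ with $\|H\|\le Ch^2$. By Theorem 1 and Lemma 2(iii), uniformly in $j$,
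$$n\,\mathbb E[(\hat\theta_j-\theta)^2\mid\text{cube }j]\le\mathbb E_{\Pi_j,\gamma_j\Sigma_j}\bar V_{\Sigma_0}(R)+C\delta+o(1).$$
Since $\gamma_j\Sigma_j\preceq(1+3\delta)\Sigma_0$, we can run $\hat B$ in the working model after adding further noise. Lemma 2(ii) and $R\preceq K^2I$ then bound the expectation on the right by $\int w\,d\Pi_j+o(1)$.

**Step 3: combining the cubes.** Set $\hat\theta_j=0$ for cubes of zero mass. Let $\hat\theta$ be the estimator $\hat\theta_j$ of the cube containing $\tilde\Sigma$, clipped to the interval $\tilde\theta\pm h^{1/4}/\sqrt n$.

Outside an event of probability $C/h$, the cube is correct and the interval contains $\theta$, so clipping cannot increase the error. On the exceptional event,
$$n(\hat\theta-\theta)^2\le2h^{1/2}+2n(\tilde\theta-\theta)^2 .$$
By Cauchy–Schwarz, this event contributes at most $Ch^{-1/2}$. The Bayes risk is thus at most $\int w\,d\Lambda+C\delta+Ch^{-1/2}+o(1)$. Let $h\to\infty$ after $n\to\infty$. ∎

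## C Proof of Theorem 3

Clip $\hat\theta$ to the range of $\theta$ on $\mathcal N_{2\delta}$, and let $w(B)$ be the supremum in the theorem. This function is continuous. By (F4), it suffices to find, for any sequence of priors $\Pi$ on $\mathbb B$, uniformly bounded learners with
$$\int\mathcal R_\delta(\hat B,B)\,d\Pi\le\int w\,d\Pi+C\delta+o(1).\tag{10}$$

**Step 1: a sparse perturbation that imitates a Gaussian one.** Let $\nu$ be the law on $\mathbb R^k$ that puts mass $1-\delta/4$ at zero and spreads the rest uniformly over $[0,\delta]^k$. Choose $\tau>0$ with $4\tau^2(1+\sqrt c)^2I\preceq\Sigma_0$. Let $\phi$ be the $\mathcal N(0,\tau^2I)$ density, and put $g_0=\nu*\phi$.

Consider the map $f\mapsto((f\nu)*\phi)/g_0$ between the mean-zero subspaces of $L^2(\nu)$ and $L^2(g_0)$. Its adjoint is $\chi\mapsto\chi*\phi$. Since $g_0\ge\phi/2$, every $\chi\in L^2(g_0)$ lies in $L^2(\phi)$. Thus $\chi*\phi$ is entire, and its Taylor coefficients are nonzero multiples of the Hermite coefficients of $\chi$. If $\chi*\phi$ vanishes on $[0,\delta]^k$, then $\chi=0$. So the adjoint is injective and the map has dense range.

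The entries of $\nabla^2g_0/g_0$ are mean-zero elements of $L^2(g_0)$. Given $\varepsilon>0$, we can therefore choose a bounded function $f$ with symmetric matrix values and $\int f\,d\nu=0$, such that
$$d\nu_s=\{1+\operatorname{tr}(sf)\}\,d\nu,\qquad g_s=\nu_s*\phi$$
satisfy, at $s=0$,
$$\int\big\|\nabla_sg_s(u)-\tfrac12\nabla_u^2g_s(u)\big\|^2\frac{du}{g_s(u)}<\varepsilon^2.\tag{11}$$
For small symmetric $s$ we have $|\operatorname{tr}(sf)|\le1/2$ and $g_s\ge g_0/2$. Also $\|\nabla_u^2(g_s-g_0)\|=O(\|s\|)(1+\|u\|^2)g_0$. Hence (11) holds on a neighborhood of $s=0$ that does not depend on $n$.

**Step 2: the scores.** For $t=(\Sigma,s)$, generate data with error covariance $\Sigma$ and coefficients $B=B'+Z$. Here $B'\sim\Pi$, and the rows of $\sqrt nZ$ are i.i.d. from $\nu_s$, independently of $B'$. These priors are supported in a fixed ball, and $Z\in\mathcal Z_\delta$ except with exponentially small probability. Let $p_t$ be the marginal density of the data, and use the posterior under $t$.

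We have $\nabla_\Sigma\log p_t=\langle U\rangle/2$. We claim that, uniformly over small $s$ and $\Sigma\in\mathcal N_{2\delta}$ with $\Sigma\succeq\Sigma_0$,
$$\mathbb E_t\big\|\nabla_s\log p_t-\tfrac12\langle W\rangle\big\|^2\le p\varepsilon^2+o(n).\tag{12}$$
Both terms in the norm are $O_*(\sqrt n)$. We may thus restrict to the event $\|\Omega\|_{\rm op}\le2(1+\sqrt c)^2$, whose probability tends to one. Given such an $X$, we can represent the data as
$$Y=XB'+Xu/\sqrt n+E''.$$
Here the rows $u_j$ of $u$ are i.i.d. with density $g_s$, and $E''$ is an independent Gaussian matrix with covariance $\Sigma\otimes I-\tau^2I\otimes\Omega\succ0$. Therefore
$$\nabla_s\log p_t=\mathbb E\Big[\sum_j\frac{\nabla_sg_s}{g_s}(u_j)\,\Big|\,X,Y\Big].$$

Increasing the covariance of $\phi$ by $D$ has the same effect on the data as increasing the covariance of $E$ by $D\otimes\Omega$. Computing the score at $D=0$ in both ways gives
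$$\tfrac12\langle W\rangle=\mathbb E\Big[\sum_j\frac{\nabla_u^2g_s}{2g_s}(u_j)\,\Big|\,X,Y\Big].$$
The differences of the summands are independent and centered. So (11) and Jensen's inequality prove (12).

**Step 3: a van Trees inequality with a random direction.** Let $\pi$ be a smooth, compactly supported density for $t$ with finite Fisher information. Choose its support so that $(1+\delta)\Sigma_0\prec\Sigma\prec(1+2\delta)\Sigma_0$ and (11) holds. Expectations now include $t\sim\pi$.

The mean of $\kappa$ under $\pi$ is bounded in $n$. Indeed, for a compact set $\mathcal O$ of covariances, put $\mathcal O'=\bigcup_{\gamma\in[1,2]}\gamma^{-1}\mathcal O$. For each $s$, a change of variables gives
$$\int_{\mathcal O}\kappa(\cdot,\Sigma)\,d\Sigma\le C\int_{\mathcal O'}\int_1^2\kappa(\cdot,\gamma\Sigma)\,d\gamma\,d\Sigma,$$
and Lemma 1 applies. By Markov's inequality, any uniformly bounded function of $t$ that tends to zero along regular sequences has $\pi$-mean tending to zero. We use this whenever we apply Theorem 1 or Lemma 2 below.

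With $M,N$ as in (3), define
$$v=(2N,-2M),\qquad \psi=\frac{\operatorname{div}_t(\pi p_tv)}{\pi p_t}.$$
Integration by parts in $t$, with the data fixed, gives
$$\mathbb E[(\hat\theta-\theta)\psi]=2\,\mathbb E\operatorname{tr}(LN)=\mathbb EV_\Sigma(R).$$

Write $\psi=v\cdot\nabla_t\log p_t+v\cdot\nabla\log\pi+\operatorname{div}_tv$. By (12), the first term is within $C\varepsilon\sqrt n+o(\sqrt n)$ of $S$ in $L^2$. The second is bounded in $L^2$.

For the third, note that $v$ is a polynomial in $(\Sigma,R)$ and
$$\partial_tR=\big\langle(\tilde B^\top\tilde B-R)\,\dot\ell\big\rangle .$$
Here the posterior includes $Z$, and $\dot\ell=O_*(\sqrt n)$ is the score of the joint law of $(B',Z,X,Y)$. Lemma 2(i) shows that the third term is $o(\sqrt n)$ in $L^2$.

Theorem 1 with $H=0$, together with Lemma 2(iii), gives $\mathbb ES^2=n\,\mathbb EV_\Sigma(R)+o(n)$. By Lemma 2(iv), $\mathbb EV_\Sigma(R)=\mathbb E\bar V_\Sigma(R)+o(1)$, which is bounded away from zero. Cauchy–Schwarz now yields
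$$n\,\mathbb E(\hat\theta-\theta)^2\ge\mathbb E\bar V_\Sigma(R)-C\varepsilon-o(1).\tag{13}$$
The left side is at most $\int w\,d\Pi+o(1)$.

**Step 4: the learner.** Suppose the data have coefficients $B'\sim\Pi$ and error covariance $(1+\delta)\Sigma_0$. Draw $t$ and $Z$ as above. Add $XZ$ to $Y$, together with independent Gaussian noise of row covariance $\Sigma-(1+\delta)\Sigma_0$. The new data follow the model of Step 2.

Output $\hat B=\langle B\rangle-Z$. This learner is uniformly bounded, and its error matrix for $B'$ is $\tilde B_0^\top\tilde B_0$. By Lemma 2(i), its average risk is at most $\mathbb E\bar V_\Sigma(R)+C\delta+o(1)$. Combine this with (13), and let $\varepsilon\downarrow0$ after $n\to\infty$, to obtain (10). ∎

## D Proofs of the Corollaries

### D.1 Proof of Corollary 1

Let $\mathcal M_n(\delta)$ and $\mathcal P_n(\delta)$ be the minimax inference and prediction risks appearing in the two limits. Both increase with $\delta$, and $\mathcal Z_\delta+\mathcal Z_\delta\subseteq\mathcal Z_{2\delta}$. Theorems 2 and 3, applied with a larger $K$, give
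$$\mathcal M_n(\delta)\le\mathcal P_n(3\delta)+C\delta+o(1),\qquad\mathcal P_n(\delta)\le\mathcal M_n(2\delta)+C\delta+o(1).$$
Let $n\to\infty$ and then $\delta\downarrow0$. ∎

### D.2 Proof of Corollary 2

We may assume that $\sigma^2=1$, that $\Theta_n$ is compact, and that learners take values in a fixed ball. Least squares and (2) show that $\bar V_1(r)=V_1(r)$. It remains to prove $\mathcal E=\bar V_1(r)$.

Call $\rho\ge0$ *hard at noise $\gamma$* for a sequence of classes if, along a subsequence, the classes carry priors under which every sequence of learners has $\mathbb P(\hat R\ge\rho)\to1$.

*Claim.* Let $g$ be continuous and nondecreasing. If the limit superior of the minimax risk for the loss $g(\hat R)$ at noise $\gamma$ exceeds $g(\rho)$, then $\rho$ is hard at every noise $\gamma'>\gamma$.

To prove this, take least favorable priors from (F4) and regular noise levels in $[\gamma,\gamma']$ from Lemma 1. By Lemma 2, the posterior mean has risk $\mathbb Eg(R_0)+o(1)$. So along a subsequence, for some $\eta>0$, the set $\{B:R_0(B)>\rho+\eta\}$ has prior mass at least $\eta$. Every learner has $\hat R\ge R_0-o_p(1)$. Conditioning the prior on this set proves the claim.

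The claim with $g(x)=x$ shows that every $\rho<r$ is hard for $\Theta_n$ at each noise level above one. Corollary 1 then gives $\mathcal E\ge\bar V_1(r)$.

Suppose now that $\mathcal E>\bar V_1(\rho)$ for some $\rho>r$. Fix $\delta$ so small that the limit superior $r_\delta$ in the definition of $r$ is less than $\rho$. Let $\delta'<\delta/2$. By Corollary 1 and the claim, $\rho$ is hard for $\Theta_n+\mathcal Z_{\delta'}$ at noise $1+\delta/2$. Write the corresponding prior as the law of $B+Z$, with $B\in\Theta_n$ and $Z\in\mathcal Z_{\delta'}$.

For $a\in[0,1]$, let $\mathsf H_a(\gamma)$ be the differential entropy of $Y$ given $X$, with coefficients $B+aZ$ and noise variance $\gamma$. The gradient in $Y$ of the log marginal density is $-\Psi/\gamma$. Differentiation gives
$$\partial_\gamma\mathsf H_a=\frac{\mathbb E\|\Psi\|^2}{2\gamma^2},\qquad|\partial_a\mathsf H_a|=\frac{|\mathbb E\,\Psi^\top XZ|}{\gamma}\le C\delta'n .$$
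The first formula is de Bruijn's identity, and the second is an entropy continuity bound of the type in [28]. Lemmas 1 and 2(i) give
$$\frac2n\{\mathsf H_a(1+\delta)-\mathsf H_a(1+\delta/2)\}=\int_{1+\delta/2}^{1+\delta}\mathbb E\frac1{\gamma+R}\,d\gamma+o(1).$$
For $a=1$, hardness bounds this above by $\int(\gamma+\rho)^{-1}d\gamma+o(1)$. For $a=0$, Jensen's inequality bounds it below by $\int(\gamma+r_\delta)^{-1}d\gamma-o(1)$. The two values differ by at most $C\delta'$, which is a contradiction for small $\delta'$. ∎

### D.3 Proof of Corollary 3

After transforming by $J$, assume $\Sigma_0=I$ and $G=\operatorname{diag}(g_l)$. Estimate column $l$ of $B$ by $(X^\top X/n+\lambda_lI)^{-1}X^\top Y_{\cdot l}/n$, with $\lambda_l=c/g_l$. Let $F_{\rm MP}$ be the Marchenko–Pastur law. By rotational invariance, uniformly over bounded $B$ and at noise $(1+\delta)I$,
$$\hat R_{lm}=(B^\top B)_{lm}\int\frac{\lambda_l\lambda_m\,dF_{\rm MP}(x)}{(x+\lambda_l)(x+\lambda_m)}+\mathbf 1_{l=m}(1+\delta)\int\frac{cx\,dF_{\rm MP}(x)}{(x+\lambda_l)^2}+o_*(1).$$
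The first integrals form a positive semidefinite matrix. On the enlarged class, $B^\top B\preceq(1+C\delta)G$, where $C$ may now depend on $G$. The Schur product theorem gives
$$\hat R\preceq(1+C\delta)\operatorname{diag}(r_l)+o_*(1),\qquad r_l=c\int\frac{dF_{\rm MP}(x)}{x+\lambda_l}.$$
The Marchenko–Pastur equation shows that $r_l$ solves (5). Corollary 1 yields $\mathcal E\le\bar V_I(R_G)$.

Conversely, give $B$ independent $\mathcal N(0,(1-\eta)G/p)$ rows, so that $B\in\Theta_n$ with probability tending to one. The posterior is Gaussian, its covariance has operator norm $O(1/n)$, and $\tilde B_0^\top\tilde B_0\to R_{(1-\eta)G}$ in probability. Inequality (15) below shows that every learner has $\hat R\succeq R_{(1-\eta)G}-o_p(1)$. Letting $\eta\downarrow0$ gives $\mathcal E\ge\bar V_I(R_G)$.

Finally, (5) implies $r_l\le c(1+r_l)$, so (2) applies. ∎

## E Some Auxiliary Lemmas

**Lemma 1.** *For every boundedly supported prior $\Pi$ and every $\Sigma\succ0$, $\int_1^2\kappa(\Pi,\gamma\Sigma)\,d\gamma$ is bounded by a constant depending only on $k$.*

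*Proof.* First take noise covariance $I$, and put $\tilde E_a=E_a-\Psi$. Let $\mathcal C$ be the posterior covariance of $\operatorname{vec}E$, with $n\times n$ blocks $\mathcal C_{lm}$. Then
$$n(Q_{12}-P)=\Psi^\top\tilde E_2+\tilde E_1^\top\Psi+\tilde E_1^\top\tilde E_2,$$
$$\langle\|\tilde E_1^\top\tilde E_2\|^2\rangle=\sum_{l,m}\operatorname{tr}(\mathcal C_{ll}\mathcal C_{mm})\le k\|\mathcal C\|^2 .$$
The Jacobian of column $l$ of $\Psi$ with respect to column $m$ of $E_0$ is $\mathbf 1_{l=m}I-\mathcal C_{lm}$. Its trace is a function of the data. Since the conditional mean minimizes squared error, (F1) gives
$$\mathbb E(\Psi^\top\tilde E_0)_{lm}^2\le\mathbb E\big\{(\Psi^\top E_0)_{lm}-\operatorname{tr}(\mathbf 1_{l=m}I-\mathcal C_{lm})\big\}^2\le3n+2\,\mathbb E\|\mathcal C\|^2 .$$
Hence $\kappa\le C_k(1+\mathbb E\|\mathcal C\|^2/n)$.

At noise $\gamma I$, the same bound holds with $\mathcal C=\mathcal K_\gamma/\gamma$, where $\mathcal K_\gamma$ is the posterior covariance of $\operatorname{vec}(XB)$. Apply (F3) conditionally on $X$:
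$$\int_1^2\mathbb E\|\mathcal K_\gamma/\gamma\|^2\,d\gamma\le\mathbb E\operatorname{tr}\mathcal K_2\le2nk .\qquad∎$$

**Lemma 2.** *Let $(\Pi,I)$ be regular. Then:*

*(i) $\tilde B_a^\top\tilde B_b=\mathbf 1_{a=b}R+o_*(1)$ and $P=(I+R)^{-1}+o_*(1)$;*

*(ii) every sequence of learners satisfies $\hat R\succeq R-o_*(1)$;*

*(iii) $R=R_0(B_0)+o_*(1)$;*

*(iv) $\bar V_I(R)=V_I(R)+o_*(1)$.*

For scalar product priors, an averaged form of the relation between $P$ and $R$ appears in [21].

*Proof of (i).* Put $m(X,Y)=\int e^{-\|Y-XB\|^2/2}\,d\Pi(B)$. With respect to Lebesgue measure and $\Pi^{\otimes4}$, the density of $(X,Y,B_1,\dots,B_4)$ is proportional to
$$\varrho=e^{-\|X\|^2/2+\ell_1+\dots+\ell_4}\,m(X,Y)^{-3}.$$
Fix a $k\times k$ matrix $A$ and put $u=(B_2-B_1)A$. Hold $Y$ and the replicas fixed, and let $d$ be the derivative in $X$ along $\Phi=E_1u^\top/n$. Since $Xu=(E_1-E_2)A$,
$$\operatorname{div}\Phi=-\operatorname{tr}(u^\top B_1),\qquad d(-\|X\|^2/2)=-\operatorname{tr}\{A^\top(Q_{11}-Q_{21})\},$$
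$$d\ell_a=\operatorname{tr}(Q_{a1}u^\top B_a).$$
Also, $d\log m$ is the posterior average of $d\ell_5$ over $B_5$. By (6),
$$\operatorname{div}\Phi+d\log\varrho=\operatorname{tr}(A^\top\Xi)+o_*(1),$$
where
$$\Xi=(\tilde B_2-\tilde B_1)^\top(\tilde B_2+\tilde B_3+\tilde B_4)P-(I-P).$$
Moreover, averaging over $B_5$ and $B_6$ only,
$$dP=\langle dQ_{56}\rangle+\langle(Q_{56}-P)(d\ell_5+d\ell_6)\rangle=o_*(1).$$
Let $f$ be any fixed polynomial in the entries of $P$ and of $B_a^\top B_b$, $1\le a,b\le4$. Then $df=o_*(1)$, and integrating $\operatorname{div}(f\varrho\,\Phi)$ gives
$$\mathbb E[f\,\Xi]\to0.\tag{14}$$

Put $q_{ab}=\operatorname{tr}(\tilde B_a^\top\tilde B_bP)=q_{ba}$, and take
$$f=\operatorname{tr}\{(B_1-B_3)^\top(B_2-B_4)P\}=q_{12}-q_{14}-q_{23}+q_{34}.$$
We have
$$\operatorname{tr}\Xi=q_{22}+q_{23}+q_{24}-q_{12}-q_{13}-q_{14}-\operatorname{tr}(I-P).$$
Given the data, the $q_{ab}$ with $a<b$ are orthogonal to one another, to $q_{22}$ and to constants. Hence $\langle f\operatorname{tr}\Xi\rangle=-\langle q_{12}^2\rangle$, and (14) gives $\mathbb E\langle q_{12}^2\rangle\to0$.

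Now $\langle q_{12}^2\rangle$ is the squared Frobenius norm of the posterior covariance of $\operatorname{vec}(BP^{1/2})$. The replicas are bounded and conditionally independent, so $\tilde B_a^\top\tilde B_bP=o_*(1)$ for $a\ne b$. Therefore both $\Xi$ and
$$\Xi'=\{I+(B_2-B_3)^\top(B_2-B_4)\}P-I$$
equal $(I+\tilde B_2^\top\tilde B_2)P-I+o_*(1)$. Taking the entries of $\Xi'$ as $f$ in (14) shows that $(I+\tilde B_2^\top\tilde B_2)P-I=o_*(1)$. Its posterior mean, $(I+R)P-I$, is then also $o_*(1)$.

So $P$ is within $o_*(1)$ of both $(I+\tilde B_2^\top\tilde B_2)^{-1}$ and $(I+R)^{-1}$. In particular, $P$ is bounded below with probability tending to one. Thus the posterior covariance of $\operatorname{vec}B$ has norm $o_*(1)$, and (i) follows.

*Proof of (ii).* Let $O$ have orthonormal columns spanning the columns of $\hat B-\langle B\rangle$. Projecting away from this span gives
$$\hat R\succeq\tilde B_0^\top\tilde B_0-(O^\top\tilde B_0)^\top(O^\top\tilde B_0).\tag{15}$$
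The matrix $O$ has at most $k$ columns and is independent of $B_0$ given the data. The covariance bound just proved gives $O^\top\tilde B_0=o_*(1)$. Now use (i).

*Proof of (iii).* Fix $B_0$ and differentiate in $(X,E_0)$. With $\Delta_a=B_0-B_a$, we have $\nabla\ell_a=-(E_a\Delta_a^\top,E_a)$. By (i),
$$\nabla\ell_1\cdot\nabla\ell_2/n=\operatorname{tr}\{Q_{12}(I+\Delta_2^\top\Delta_1)\}=k+o_*(1).$$
Let $\mathcal G$ be the posterior covariance of $\nabla\ell_1$. Its squared Frobenius norm is at most the posterior variance of $\nabla\ell_1\cdot\nabla\ell_2$. Hence $\|\mathcal G\|_{\rm op}=o_*(n)$.

For each entry of $P$,
$$\nabla P_{lm}=\langle\nabla(Q_{12})_{lm}\rangle+\big\langle(Q_{12}-P)_{lm}(\nabla\ell_1+\nabla\ell_2)\big\rangle .$$
The first term is $O_*(n^{-1/2})$. The second has norm at most $2\langle\|Q_{12}-P\|^2\rangle^{1/2}\|\mathcal G\|_{\rm op}^{1/2}$. Regularity and Cauchy–Schwarz give $\mathbb E\|\nabla P_{lm}\|\to0$.

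By (F2), $P$ is within $o_*(1)$ of a function of $B_0$. By (i), so is the bounded matrix $R$. This proves (iii).

*Proof of (iv).* For $c\ge1$ this is (2). For $c<1$, the error matrix of least squares converges in probability to $\frac c{1-c}I$. By (ii), $(1-c)R\preceq cI+o_p(1)$. The result follows from (2) and uniform continuity on bounded sets. ∎
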